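# Optimum Noise Suppression in Sampling: A Proof by One Choice of Basis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ogawa and Hirabayashi determined all linear operators that reconstruct a signal from finitely many noisy samples with the least noise power, subject to unbiasedness for the best approximation obtainable from noiseless samples. They also determined that least power. We give a short proof of their theorem in its full generality: the sampling operator is any bounded operator from a Hilbert space to $\mathbf C^N$, and the noise covariance may be singular. One Gram-Schmidt process turns the noise power, up to constants, into a sum of squared norms. The constraint fixes some of the terms, and the optimum is reached by setting the others to zero. The same argument gives the geometric description of the optimal operators and the simplified formula for the case where the range of the covariance contains that of the sampling operator.

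*Keywords and phrases*: Sampling theorem with noisy samples, Optimal reconstruction operator, Singular covariance, Gauss-Markov estimator

## 1 Introduction

The classical sampling theorem [1] recovers a band-limited signal from infinitely many exact samples. When only finitely many noisy samples are available, one has to settle for an approximation and choose a criterion for it.

Ogawa and Hirabayashi [2] minimized the power of the reconstructed noise among linear reconstructions whose mean is the best approximation obtainable without noise. Their main result, Theorem 1 of [2], gives every optimal operator and the minimum value. In statistical terms it concerns best linear unbiased estimation with a possibly singular covariance. Its matrix counterpart belongs to Rao's unified theory of least squares [3, 4]. In particular, the device of adding $AA^*$ to the covariance, where $A$ is the sampling operator, is Rao's; see [5] for a survey.

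The earlier proofs of such results that we know fall into three groups. The first introduces a Lagrange multiplier and solves the resulting operator equations [3, 6]. The proof in [2] is of this kind and passes through four lemmas. The second develops oblique projections adapted to a singular weight [7, 8]. The third, which is the shortest, starts from the formula for the answer and completes the square, as in the usual proof of the Gauss-Markov theorem [9]. It must then show that a cross term vanishes and analyze the case of equality.

Our proof chooses a basis in which the constraint and the objective are separated at the same time. The minimizers can then be read off, and the closed formula is identified afterwards. There is no multiplier, operator equation, or cross term, and no separate treatment of equality.

The ingredients are classical. Measuring data with the inverse covariance goes back to Aitken [10], and Parzen [11] used the corresponding inner product on the reproducing kernel space of a covariance. An orthonormal basis whose first members span the space of means gives the canonical form of a linear model [12]. What we contribute is the proof obtained by taking such a basis for Rao's matrix, on the range of that matrix. We have not seen the singular case proved in this way.

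Section 2 sets up the problem. Section 3 contains the theorem, its complete proof, and a comparison with earlier proofs. Section 4 derives the sampling formula, and Section 5 proves two corollaries, on which the main proof does not depend.

## 2 Formulation of the Sampling Problem

A signal $f$ in a complex Hilbert space $H_1$ is observed through a bounded linear operator $A:H_1\to\mathbf C^N$:

$$\boldsymbol y=Af+\boldsymbol\varepsilon. \tag{1}$$

In [2], $A$ consists of a measuring device followed by evaluation at $N$ points. This structure will not be needed, and no condition is placed on the rank of $A$ or the dimension of $H_1$.

Inner products are linear in the first argument, and $a\otimes\overline b$ denotes the operator $v\mapsto\langle v,b\rangle a$, so that $\operatorname{tr}(a\otimes\overline a)=\|a\|^2$. The noise has mean zero and covariance

$$E(\boldsymbol\varepsilon\otimes\overline{\boldsymbol\varepsilon})=\sigma^2Q_1, \tag{2}$$

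where $\sigma>0$ and $Q_1$ is positive semidefinite.

A linear operator $X:\mathbf C^N\to H_1$ produces the reconstruction

$$\hat f=X\boldsymbol y=\sum_{n=1}^N y_n\,X\boldsymbol e_n, \tag{3}$$

where $\{\boldsymbol e_n\}_{n=1}^N$ is the standard basis. Designing a sampling formula therefore amounts to choosing $X$.

## 3 Optimal Reconstruction Operator

We write $\mathcal R(T)$, $\mathcal N(T)$, $T^*$ and $T^\dagger$ for the range, null space, adjoint and Moore-Penrose inverse of $T$. Every operator to which we apply $\dagger$ or the trace has finite rank. We use only the basic properties of $T^\dagger$:

- $TT^\dagger$ and $T^\dagger T$ are the orthogonal projections onto $\mathcal R(T)$ and $\mathcal N(T)^\perp$, and $T^\dagger TT^\dagger=T^\dagger$.
- If $T$ is positive semidefinite, so is $T^\dagger$, and $T^\dagger$ is positive definite on $\mathcal R(T)$.

Let $P=A^\dagger A$ be the orthogonal projection onto $\mathcal R(A^*)=\mathcal N(A)^\perp$, and put $M_0=\dim\mathcal R(A^*)=\dim\mathcal R(A)$.

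**Definition 1** ([2]). *Call $X$ admissible if $XA=P$. An optimal reconstruction operator is an admissible operator with the smallest value of*

$$J[X]=E\|X\boldsymbol\varepsilon\|^2=\sigma^2\operatorname{tr}(XQ_1X^*). \tag{4}$$

The second equality in Eq. (4) is obtained by applying Eq. (2) to $\|X\boldsymbol\varepsilon\|^2=\operatorname{tr}\big(X(\boldsymbol\varepsilon\otimes\overline{\boldsymbol\varepsilon})X^*\big)$. Admissibility says that $E\hat f=Pf$ for every $f$.

**Theorem 1** (Optimal reconstruction operator [2]). *In the setting of Section 2, let*

$$U=AA^*+Q_1,\qquad V=A^*U^\dagger A. \tag{5}$$

*Optimal reconstruction operators exist, and they are exactly the operators*

$$X=V^\dagger A^*U^\dagger+Y(I-UU^\dagger), \tag{6}$$

*where $Y:\mathbf C^N\to H_1$ is any linear operator. The minimum of $J$ over the admissible operators is*

$$J_0=\sigma^2\big(\operatorname{tr}(V^\dagger)-M_0\big). \tag{7}$$

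The proof has three steps: (i) choose the basis, (ii) read off the minimizers, and (iii) recognize them as Eq. (6).

**Proof of Theorem 1**

(i) Since $\langle Uv,v\rangle\ge\|A^*v\|^2$, we have $\mathcal N(U)\subseteq\mathcal N(A^*)$, that is, $\mathcal R(A)\subseteq\mathcal R(U)$. Give $\mathcal R(U)$ the inner product $[u,v]=\langle U^\dagger u,v\rangle$. Choose a basis $b_1,\dots,b_r$ of $\mathcal R(U)$ that is orthonormal for this inner product and whose first $M_0$ members span $\mathcal R(A)$. For $v\in\mathbf C^N$, the coefficients of $Uv$ in this basis are $[Uv,b_k]=\langle v,b_k\rangle$. Hence

$$U=\sum_{k=1}^r b_k\otimes\overline{b_k}. \tag{8}$$

(ii) If $X$ is admissible, then $XUX^*=P+XQ_1X^*$. Taking traces and using Eq. (8) gives

$$M_0+\sigma^{-2}J[X]=\operatorname{tr}(XUX^*)=\sum_{k=1}^r\|Xb_k\|^2. \tag{9}$$

The constraint $XA=A^\dagger A$ says precisely that $Xb_k=A^\dagger b_k$ for $k\le M_0$. It fixes the first $M_0$ terms of the sum and leaves the vectors $Xb_k$ with $k>M_0$ free. Therefore $X$ is optimal if and only if

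$$XA=P\quad\text{and}\quad Xb_k=0\ \text{ for all }k>M_0. \tag{10}$$

These conditions prescribe $X$ on $\mathcal R(U)$ and impose nothing else.

(iii) The operator $X_0=V^\dagger A^*U^\dagger$ satisfies Eq. (10). Indeed, $\langle Vf,f\rangle=[Af,Af]$ gives $\mathcal N(V)=\mathcal N(A)$, so $X_0A=V^\dagger V=P$. For $k>M_0$ we have $\langle A^*U^\dagger b_k,f\rangle=[b_k,Af]=0$ for every $f$, so $X_0b_k=0$.

Thus $X$ is optimal exactly when $X-X_0$ vanishes on $\mathcal R(U)$, which is Eq. (6); for the forward implication take $Y=X-X_0$. Finally,

$$X_0UX_0^*=V^\dagger A^*U^\dagger UU^\dagger AV^\dagger=V^\dagger VV^\dagger=V^\dagger,$$

and Eq. (9) gives Eq. (7). □

The basis also explains what an optimal operator does. The vectors $b_k$ with $k\le M_0$ span the possible noiseless observations, and the remaining ones span the part of the data that must be discarded. The next statement identifies that part. It contains Eq. (27) and Corollary 1 of [2], and is known in statistics as the fundamental equation of the best linear unbiased estimator [13].

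**Corollary 1.** *The space $\mathcal R(U)$ is the direct sum of $\mathcal R(A)$ and $Q_1\mathcal R(A)^\perp$. An operator $X$ is optimal if and only if it equals $A^\dagger$ on the first summand and $0$ on the second.*

Section 5.1 gives the proof. Under an additional range condition, $U$ can be dispensed with.

**Corollary 2.** *If $\mathcal R(A)\subseteq\mathcal R(Q_1)$, the optimal reconstruction operators are exactly*

$$X=(A^*Q_1^\dagger A)^\dagger A^*Q_1^\dagger+Y(I-Q_1Q_1^\dagger), \tag{11}$$

*with $Y$ arbitrary, and $J_0=\sigma^2\operatorname{tr}\big((A^*Q_1^\dagger A)^\dagger\big)$.*

Equation (11) is Eq. (38) of [2], where it is derived from an operator pseudo-inversion lemma. The proof in Section 5.2 needs no further calculation.

**Remark.** The shortest earlier argument known to us, completion of the square, also uses the inclusion $\mathcal R(A)\subseteq\mathcal R(U)$, the equality $\mathcal N(V)=\mathcal N(A)$, the first equality in Eq. (9), and the value of $X_0UX_0^*$. With $D=X-X_0$ for admissible $X$, it then has four more steps:

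1. Derive $X_0U=V^\dagger A^*$.
2. Deduce that the cross term $DUX_0^*$ is zero.
3. Expand $XUX^*$ as $X_0UX_0^*+DUD^*$.
4. Factor $U$ to show that $\operatorname{tr}(DUD^*)\ge0$, with equality only if $DU=0$.

Here the factorization of $U$ comes first, in Eq. (8), and is adapted to $\mathcal R(A)$. That choice, with the one-line check that $X_0b_k=0$, replaces all four steps. It also settles the existence of an optimum and the extent of its nonuniqueness before any formula has been proposed. The saving over this already short argument is naturally smaller than the saving over [2], whose Lemmas 1, 4, 5 and 6 are all avoided.

## 4 Sampling Theorem with Optimum Noise Suppression

Substituting Eq. (6) into Eq. (3) gives Theorem 2 and Corollary 2 of [2], which we state together with the resulting error.

**Theorem 2** (Sampling theorem [2]). *In the setting of Section 2, the optimal reconstructions are $\hat f=\sum_{n=1}^N y_nu_n$, where*

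$$u_n=V^\dagger A^*U^\dagger\boldsymbol e_n+Y(I-UU^\dagger)\boldsymbol e_n \tag{12}$$

*and $Y:\mathbf C^N\to H_1$ is any linear operator. With probability $1$, $\hat f$ does not depend on $Y$. Moreover,*

$$E\|\hat f-f\|^2=\|f-Pf\|^2+\sigma^2\big(\operatorname{tr}(V^\dagger)-M_0\big). \tag{13}$$

**Proof.** Equation (12) is $u_n=X\boldsymbol e_n$ with $X$ as in Eq. (6). If $v\in\mathcal N(U)$, then $A^*v=0$ and $\langle Q_1v,v\rangle=0$, so $E|\langle\boldsymbol y,v\rangle|^2=0$. Applying this to a basis of $\mathcal N(U)$ shows that $(I-UU^\dagger)\boldsymbol y=0$ with probability $1$. Lastly, $\hat f-f=(Pf-f)+X\boldsymbol\varepsilon$ and the noise has mean zero, so Eq. (13) follows from Eq. (7). □

## 5 Proofs of auxiliary results

### 5.1 Proof of Corollary 1

Let $S$ be the span of the $b_k$ with $k>M_0$. Then $\mathcal R(U)$ is the direct sum of $\mathcal R(A)$ and $S$. In view of Eq. (10), it suffices to prove $S=Q_1\mathcal R(A)^\perp$.

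If $v\in\mathcal R(A)^\perp=\mathcal N(A^*)$, then $Q_1v=Uv$, and $Uv\in S$ by Eq. (8). Conversely, let $k>M_0$ and $v=U^\dagger b_k$. Step (iii) showed that $A^*v=0$. Hence $v\in\mathcal R(A)^\perp$ and $Q_1v=Uv=b_k$. □

### 5.2 Proof of Corollary 2

Repeat the proof of Theorem 1 with $Q_1$ in place of $U$ and $A^*Q_1^\dagger A$ in place of $V$. The definition $U=AA^*+Q_1$ entered that proof, apart from positive semidefiniteness, in only two places. The first was the range inclusion in step (i), which is now the hypothesis. The second was the first equality in Eq. (9), which is now replaced by Eq. (4), so that the constant $M_0$ disappears. The rest is unchanged and gives Eq. (11) and the stated minimum. □
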